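# When Is a Reward Error Beneficial? The Time Policy Gradient Spends at a Mediocre Output, for Arbitrary Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy gradient can learn faster from an incorrect reward than from the correct one. Shang et al. (2026) proved this for linear softmax policies with orthonormal features. If the optimal output has initial probability $p$, the ground truth reward needs time $\Omega(p^{-14/13})$, while a proxy that gives no credit to a mediocre output needs $O(1/p)$. Later work sharpened the lower bound, again for orthonormal features. We determine both times for arbitrary features. The proxy time is $\Theta(1/p)$ whenever the policy class can concentrate on the optimal output. The ground truth time is governed by a finite sequence of max-margin problems. It is a power of $1/p$ with explicit logarithmic factors, a tower of exponentials of explicit height, or infinite, and our upper and lower bounds match in each case. This gives a necessary and sufficient condition for the error to be beneficial. With $|\mathcal Y|$ outputs, the longest finite delay is a tower of height exactly $|\mathcal Y|-2$. Towers of every height occur for features arbitrarily close to orthonormal.

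## 1 Introduction

Rewards used to train language models rarely coincide with the intended objective, so it matters which discrepancies do damage. Shang, Strauss, Wei, Arora, and Razin [1] sorted reward errors into harmful, benign, and beneficial ones. Their main theorem concerns a rare optimal output $y_\star$, a common mediocre output $y_{\rm med}$, and a set of bad outputs. Under the ground truth reward, the policy concentrates on $y_{\rm med}$ and needs time $\Omega(p^{-14/13})$ to become near-optimal, where $p$ is the initial probability of $y_\star$. If $y_{\rm med}$ is wrongly scored as bad, time $O(1/p)$ suffices. Wang et al. [2] have since proved the lower bound $\Omega(p^{-(|\mathcal Y|-1)})$.

Both results assume orthonormal features, so that updating the logit of one output leaves the other logits unchanged. Shang et al. also give one-sided bounds when a single inner product, $s=\langle\phi(y_\star),\phi(y_{\rm med})\rangle$, is nonzero. This leaves open how long the delay lasts when outputs share features, and whether the error is then beneficial at all.

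We answer both questions as $p\to0$, for features in any dimension and with no independence or genericity assumption (Section 3). The answer holds for gradient flow and for gradient ascent with a constant step size. Two applications follow.

First, we resolve the feature family studied in [1] (Section 4). The table shows the ground truth time when there are $N$ bad outputs and all features other than $\phi(y_\star)$ have unit norm.

| Inner product | Earlier bounds | This paper |
|---|---|---|
| $s=0$ | $\Omega(p^{-14/13})$ [1], $\Omega(p^{-(N+1)})$ [2], for orthonormal features | $\Theta(p^{-(N+1)})$ |
| $s>0$ | $O(1/p)$ in part of the range $s>1$ [1] | $\Theta(p^{-(N+1)/(1+Ns)})$ |
| $-1/N<s<0$ | lower bound with exponent below $15/13$ [1] | $\Theta(p^{-(N+1)/(1+Ns)})$ |
| $s=-1/N$ | the same lower bound | $\exp(\Theta(1/p))$ |
| $s<-1/N$ | the same, and $\infty$ for special initializations with $s<-1$ [1] | $\infty$ |

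Second, we find the largest finite benefit of the error (Section 5). For simple 0/1 features, it reduces a tower of exponentials of height $|\mathcal Y|-2$ to $\Theta(1/p)$.

## 2 Preliminaries

Let $\mathcal Y$ be a finite set of outputs with features $\phi(y)\in\mathbb R^D$, and let $B=\max_y\|\phi(y)\|$. Given an initial policy $\pi_0$ with full support, consider
$$\pi_\theta(y)\propto\pi_0(y)\exp\langle\phi(y),\theta\rangle,\qquad\theta_0=0 .$$
This includes the linear softmax policies of [1], after shifting their initial parameter to zero.

The ground truth and proxy rewards $r_G,r_P:\mathcal Y\to[-1,1]$ have expectations $V_G(\theta)$ and $V_P(\theta)$ under $\pi_\theta$. An objective $V$ is maximized by
$$\dot\theta_t=\nabla V(\theta_{[t]}),\qquad [t]=h\lfloor t/h\rfloor,\qquad 0\le h\le\frac1{6B^2},\tag{1}$$
with $[t]=t$ when $h=0$. Thus $h=0$ is gradient flow, and $h>0$ is linearly interpolated gradient ascent with step size $h$.

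We write $\ell_0(t)=t$ and $\ell_{i+1}(t)=\ln(1+\ell_i(t))$. The relation $X\asymp Y$ means $cY\le X\le CY$ for positive constants $c,C$ independent of $p$. The cone of a family of vectors is its set of nonnegative combinations, and the cone of the empty family is $\{0\}$.

## 3 Categorization of Delays: Polynomial, Tower, and Infinite

Section 3.1 gives the setting. Section 3.2 extracts the relevant quantities from the features, and Section 3.3 states the main result in terms of them.

### 3.1 Technical Setting

**Rewards.** Let $\mathcal Y=\{y_\star,y_{\rm med}\}\cup\mathcal Y_{\rm bad}$ with $\mathcal Y_{\rm bad}\neq\emptyset$, and suppose
$$r_\star:=r_G(y_\star)>r_{\rm med}:=r_G(y_{\rm med})>r_{\rm bad}:=\max_{z\in\mathcal Y_{\rm bad}}r_G(z).$$
The proxy gives $r_\star$ to $y_\star$ and $\min_y r_G(y)$ to every other output. When the bad outputs have equal rewards, this is the proxy of [1, Theorem 2].

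Fix $\epsilon\in(0,r_\star-r_{\rm med})$. Let $t_\star$ be the first time at which $V_G(\theta_t)\ge r_\star-\epsilon$ when $V_G$ is maximized, and let $t_\star^{\rm P}$ be the first such time when $V_P$ is maximized. Put $p=\pi_0(y_\star)$.

**Assumption 1.** The vector $\phi(y_\star)$ is outside the convex hull of the other features. For a fixed $\mu>0$, we have $\pi_0(y)\ge\mu$ for all $y\ne y_\star$, and $V_G(0)\ge r_{\rm bad}+\mu$.

The first condition is necessary. Without it, $\pi_\theta(y_\star)\le p/\mu$ for every $\theta$, and no reward can succeed for small $p$. The second says that only $y_\star$ becomes rare as $p\to0$, and that the bad outputs start with negative advantage, as they do in [1].

**Limitations.** As in [1], there is one input and gradients are exact. Our constants depend on $\phi,r_G,\epsilon,\mu$ and are not explicit.

### 3.2 The Margin Cascade

While $y_\star$ is rare, training mostly separates $y_{\rm med}$ from the bad outputs. This resembles classification with the exponential loss, so max-margin vectors control the trajectory. The construction below follows the decompositions of Soudry et al. [3] and Ji and Telgarsky [4]. Set
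$$a=\phi(y_\star)-\phi(y_{\rm med}),\qquad b_z=\phi(y_{\rm med})-\phi(z)\quad(z\in\mathcal Y_{\rm bad}).$$
If $u$ lies in the cone of a finite family, its *core* is the set of indices that have a positive coefficient in at least one nonnegative representation of $u$.

**Definition 1.** Let $S_0$ be the core of $0$ in $(b_z)_{z\in\mathcal Y_{\rm bad}}$, and let $Z_1=\mathcal Y_{\rm bad}\setminus S_0$. Stage $j=1,2,\dots$ consists of the following objects.

- $P_j$ is the orthogonal projection onto $\{b_z:z\in S_0\cup\dots\cup S_{j-1}\}^\perp$.
- $u_j$ is the vector of least norm with $\langle P_jb_z,u_j\rangle\ge1$ for all $z\in Z_j$. The set $A_j\subseteq Z_j$ collects the constraints that hold with equality.
- $S_j$ is the core of $u_j$ in $(P_jb_z)_{z\in A_j}$, and $Z_{j+1}=A_j\setminus S_j$.
- $\sigma_j=1+\langle a,u_j\rangle$.

The *depth* $k$ is the number of leading zeros in $\sigma_1,\sigma_2,\dots$, and the *index* is $\sigma=\sigma_{k+1}\neq0$. Stage $j$ is *blocked* if $-P_ja$ lies in the cone of $(P_jb_z)_{z\in Z_j}$. The features are *trapping* if $\sigma<0$ or one of the stages $1,\dots,k+1$ is blocked.

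Each margin problem is feasible by Lemma 2, and $u_j$ lies in the required cone by the KKT conditions. If $Z_j\ne\emptyset$, then $S_j\ne\emptyset$. Hence $u_j=0$ and $\sigma_j=1$ for $j>|\mathcal Y|-2$.

For affinely independent features, $S_0$ is empty and no stage is blocked. In that case $u_1$ is the usual max-margin separator of $y_{\rm med}$ from the bad outputs.

### 3.3 The Length of the Delay

**Theorem 1 (abridged version of Theorem 2).** *Under Assumption 1, as $p\to0$, we have $t^{\rm P}_\star=\Theta(1/p)$. For trapping features, $t_\star=\infty$. For all other features,*
$$\ell_k(t_\star)=p^{-1/\sigma+o(1)} .$$
*Thus $t_\star$ is polynomial in $1/p$ when $k=0$, and is a tower of $k$ exponentials otherwise.*

*Proof sketch (full proof in Appendix B.2).* While $y_\star$ is negligible, $\theta_t$ stays within bounded distance of $\sum_j\ell_j(t)u_j$. The probability of $y_\star$ is then of order $p\prod_j(1+\ell_{j-1}(t))^{\sigma_j-1}$. Its effect on the trajectory is bounded by the integral of this expression, so the policy cannot escape before that integral reaches a constant.

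The main difficulty is to show that escape happens soon afterwards. When $\sigma_1=0$, the bad outputs can still be far more likely than $y_\star$ at that moment. We pass to logarithmic time and project out the directions that have equilibrated, which gives a system of the same form one stage deeper. At each stage an energy inequality shows that, once $y_\star$ crosses a threshold, it cannot fall back. The escape then propagates from stage $k+1$ up to stage $1$. ∎

**Corollary 1 (proof in Appendix B.3).** *Suppose Assumption 1 holds and $P_1a\ne0$. Let $\lambda$ be the first nonzero term of $\langle a,u_1\rangle,\langle a,u_2\rangle,\dots$, with $\lambda=0$ if there is none. As $p\to0$:*

> **Beneficial.** If $\lambda<0$, then $t_\star/t_\star^{\rm P}\to\infty$.
>
> **Benign.** If $\lambda=0$, then $t_\star\asymp t_\star^{\rm P}$.
>
> **Harmful.** If $\lambda>0$, then $t_\star/t_\star^{\rm P}\to0$.

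In the remaining case $P_1a=0$, stage $1$ is blocked and the error is beneficial. Apart from that case, withholding partial credit helps exactly when the first separator that distinguishes $y_\star$ from $y_{\rm med}$ prefers $y_{\rm med}$.

## 4 Application I: Similarity Between the Optimal and Mediocre Outputs

Theorems 2–4 and Proposition 3 of [1] all concern the following family of features.

**Corollary 2 (proof in Appendix B.3).** *Suppose Assumption 1 holds, and each bad feature is nonzero and orthogonal to every other feature. Let $s=\langle\phi(y_\star),\phi(y_{\rm med})\rangle$ and $\kappa=\sum_{z\in\mathcal Y_{\rm bad}}\|\phi(z)\|^{-2}$. For small $p$,*
$$t_\star=\begin{cases}\Theta\big(p^{-(1+\kappa\|\phi(y_{\rm med})\|^2)/(1+\kappa s)}\big),&s>-1/\kappa,\\[2pt] \exp(\Theta(1/p)),&s=-1/\kappa,\\[2pt] \infty,&s<-1/\kappa.\end{cases}$$

So the error is beneficial exactly when $s<\|\phi(y_{\rm med})\|^2$. For distinct unit vectors this always holds, however similar they are. With $N$ unit-norm bad features, any inner product below $-1/N$ makes the delay infinite. The proxy failure in [1, Theorem 4] is consistent with our result, because it requires scoring $y_{\rm med}$ strictly below the bad outputs.

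**Remark 1.** The orthonormal bound in [1] is uniform over the number of bad outputs and the division of mass among them. Under the assumptions of [1, Theorem 2], its exponent can be raised to $2$ with the same uniformity.

Let $I$ be the increase in the logit of $y_\star$, and let $d$ be the total decrease in the bad logits. The sum of logits is conserved, a fact also used in [2], so the logit of $y_{\rm med}$ increases by $d-I$. While $I\le1$,
$$\frac{\pi_{\theta_t}(y_\star)}{\pi_{\theta_t}(y_{\rm med})}\le Cpe^{-d},\qquad \frac{\pi_{\theta_t}(\mathcal Y_{\rm bad})}{\pi_{\theta_t}(y_{\rm med})}\ge ce^{-2d},$$
with constants depending only on the reward levels. Since $\dot I\le2\pi_{\theta_t}(y_\star)$ and $\dot d\ge c\,\pi_{\theta_t}(\mathcal Y_{\rm bad})$, we get $\dot I\le Cpe^d\dot d$, and so $I\le Cpe^d$. Therefore $I\dot I\le Cp^2$. Until time $c/p^2$ we thus have $I\le1$ and $\pi_{\theta_t}(y_\star)\le Cp$, which gives $t_\star=\Omega(p^{-2})$.

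## 5 Application II: How Large Can the Benefit Be?

Suppose a short answer earns partial credit, unfinished derivations earn nothing, and the finished derivation earns full credit. If the features record which steps an output contains, the delay has the largest possible height.

**Proposition 1 (proof in Appendix B.4).** *Fix $k\ge1$. Under Assumption 1, the following hold for small $p$.*

1. *Let $e_0,\dots,e_{k+1}$ be orthonormal, let $\mathcal Y_{\rm bad}=\{z_1,\dots,z_k\}$, and set*
$$\phi(y_{\rm med})=e_0,\qquad\phi(z_j)=e_1+\dots+e_j,\qquad\phi(y_\star)=e_1+\dots+e_{k+1}.$$
*Then $\ell_k(t_\star)\asymp1/p$, where $k=|\mathcal Y|-2$.*
2. *All non-trapping features satisfy $\ell_{|\mathcal Y|-2}(t_\star)=O(1/p)$.*
3. *For each $n\ge2$, there are linearly independent unit features on $kn+2$ outputs with $\ell_k(t_\star)\asymp1/p$. Their pairwise inner products lie in $[0,k/n]$, and $\phi(y_{\rm med})$ is orthogonal to all the others.*

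In parts 1 and 3 every full-support policy is representable, no inner product is negative, and $s=0$. Neither $s$ nor approximate orthonormality therefore predicts the order of the delay. Towers do require exact ties such as $\sigma_1=0$, but part 1 shows that such ties occur for simple discrete features.

## 6 Related Work

**Attraction to mediocre outputs.** Mei et al. [5] showed that softmax policy gradient leaves suboptimal corners slowly, and the rate in [6] depends on the smallest probability that the optimal output reaches. The comparison of $t_\star$ with $t_\star^{\rm P}$ is due to Shang et al. [1]. For tabular policies, Chen et al. [7] bound the length of the slow phase, and Mei and Osband [8] modify the update to shorten it. The tabular lower bound $\Omega(p^{-(|\mathcal Y|-1)})$ is due to Wang et al. [2], who allow larger step sizes and need no condition on the initial expected reward. We do not claim that exponent as new. Our contribution is the two-sided characterization for arbitrary features.

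**Policy gradient with shared features.** Mei et al. [9] and Lin et al. [10] give feature conditions for global convergence, along with examples of failure. They do not determine the dependence of the hitting time on $p$. Feature geometry also appears in a recent analysis of reward hacking [11]. The exponential lower bound of Li et al. [12] uses many states, whereas our towers arise with a single input.

**Implicit bias.** For separable classification, the recursive margin problems and the expansion in iterated logarithms are due to Soudry et al. [3, Appendix C]. Splitting off a nonseparable part is due to Ji and Telgarsky [4]. Proposition 2(a) is a perturbation-tolerant form of the expansion in [3], which we prove for completeness. The new part of the analysis concerns the non-convex term contributed by $y_\star$, which eventually invalidates that expansion.

## 7 Conclusion

For a rare optimal output, the order of the delay caused by a mediocre output is determined by the features through finitely many margin problems. Within our setting, reward values affect only constants. Removing partial credit always gives time $\Theta(1/p)$, so the same reward error can cost a polynomial factor, save a tower of exponentials, or prevent permanent failure.

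### 7.1 Limitations and Future Work

**Several rare outputs.** We keep all suboptimal outputs at initial probability at least $\mu$. If several outputs are rare, the order of the delay can depend on their relative probabilities as well.

**Sampled gradients.** We do not know whether the tower regimes survive sampling noise.

## Appendix A. Detailed Theorem Statement

Define
$$F(T)=\int_0^T\prod_{j\ge1}\big(1+\ell_{j-1}(t)\big)^{\sigma_j-1}dt,\qquad\Lambda(t)=\prod_{i\ge1}\big(1+\ell_i(t)\big)^{\sigma_{k+1+i}-1}.$$
In both products, only finitely many factors differ from $1$.

**Theorem 2 (detailed version of Theorem 1).** *There are $c,C,p_0>0$, depending only on $\phi,r_G,\epsilon,\mu$, such that the following hold for the dynamics (1) under Assumption 1 whenever $p\le p_0$.*

- **Case I: Maximizing $r_G$.** *If the features are trapping, then $t_\star=\infty$. Otherwise $t_\star$ is finite, and*
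$$\frac cp\le F(t_\star)\le\frac Cp,\qquad c\le\ell_k(t_\star)\,\big(p\,\Lambda(1/p)\big)^{1/\sigma}\le C .$$
- **Case II: Maximizing $r_P$.** *We have $c/p\le t_\star^{\rm P}\le C/p$.*

## Appendix B. Deferred Proofs

### B.1 Notation

Constants $c,C>0$ may change from line to line. They depend only on $\phi,r_G,\epsilon,\mu$, and on the number $L$ below when it is present. Differential inequalities hold almost everywhere. Put
$$\gamma_j(t)=\sum_{i\ge0}\ell_{i+1}(t)\,u_{j+i},\qquad F_j(T)=\int_0^Te^{\langle a,\gamma_j(t)\rangle}dt ,$$
so that $F=F_1$. With $\tau=\ln(1+t)$,
$$\gamma_j(t)=\tau u_j+\gamma_{j+1}(\tau),\qquad F_j(t)=\int_0^\tau e^{\sigma_jv}F_{j+1}'(v)\,dv.\tag{2}$$
Lemmas 2–5 are elementary and are proved independently in Appendix B.5.

### B.2 Proof of Theorem 2

We first study a class of curves that is preserved when passing from one stage to the next. We then show that the policy gradient trajectory belongs to this class.

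**Definition 2.** Let $L\ge1$, $q\ge0$, and $T<\infty$. A Lipschitz curve $x:[0,T]\to\operatorname{range}P_j$ is a *$(j,L)$-path with parameter $q$* if $\|x(0)\|\le L$ and, for some constants $c_z\in[1/L,L]$,
$$w(t):=qe^{\langle a,x(t)\rangle}\le\frac L{1+t},\qquad\Big\|\dot x-\sum_{z\in Z_j}c_ze^{-\langle b_z,x\rangle}P_jb_z-wP_ja\Big\|\le\frac L{(1+t)^{3/2}} .$$

Evaluating at $t=0$ shows that $q\le C$. When working with a $(j,L)$-path, we write $a,b_z$ for $P_ja,P_jb_z$. We use logarithmic time $\tau=\ln(1+t)\in[0,\bar\tau]$, where $\bar\tau=\ln(1+T)$, and set
$$\rho(\tau)=x(t)-\tau u_j,\qquad R(\tau)=(1+t)w(t)=qe^{\sigma_j\tau+\langle a,\rho(\tau)\rangle}\le L .$$
Let $Q=P_j-P_{j+1}$. It is the projection onto $U=\operatorname{span}\{b_z:z\in S_j\}$.

**Lemma 1.** *Consider a $(j,L)$-path with $Z_j\ne\emptyset$, and suppose $q=0$ or $\sigma_j\ge0$.*

1. *We have $\int_0^{\bar\tau}\|\rho'\|^2\,d\tau\le C$ and $\|Q\rho\|\le C$.*
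2. *If $\sigma_j=0$ and stage $j+1$ is blocked, then $R\le Cq$.*
3. *Suppose that $q=0$, or that $\sigma_j=0$ and stage $j+1$ is not blocked. Then there is $\tau_1\le\bar\tau$ such that $1+\bar\tau\le C(1+\tau_1)$, and either $\tau_1=\bar\tau$ or $(1+\tau_1)R(\tau_1)\ge1$. On $[0,\tau_1]$, the curve $P_{j+1}\rho$ is a $(j+1,C)$-path with parameter $\tilde q\asymp q$, and $\tilde qe^{\langle a,P_{j+1}\rho\rangle}\asymp R$.*

*Proof.* Let $g_z=c_z\exp\big((1-\langle b_z,u_j\rangle)\tau-\langle b_z,\rho\rangle\big)$. Changing variables gives
$$\rho'=g+\zeta,\qquad g:=\sum_{z\in Z_j}g_zb_z+Ra-u_j,\qquad\|\zeta\|\le Le^{-\tau/2}.\tag{3}$$
By Lemma 2, $u_j=\sum_{z\in S_j}\alpha_zb_z$ with all $\alpha_z>0$. Define
$$f(v)=\sum_{z\in S_j}\big(c_ze^{-\langle b_z,v\rangle}+\alpha_z\langle b_z,v\rangle\big)-f_0,$$
where $f_0$ makes the minimum zero. This convex function depends only on $Qv$. On $U$ it is coercive, and it is strongly convex on bounded subsets of $U$, uniformly in the $c_z$. Its minimizer $\bar\rho\in U$ therefore satisfies $\|\bar\rho\|\le C$. Put
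$$N_1=\sum_{z\in Z_{j+1}}g_z,\qquad N_2=\sum_{z\in Z_j\setminus A_j}g_z,$$
$$E=f(\rho)+N_1+N_2-R+L^2e^{-\tau},\qquad H=\|g\|^2+N_2+e^{-\tau}.$$

**Part 1.** As a function of $(\tau,\rho)$, the energy $E$ satisfies $\nabla_\rho E=-g$ and $\partial_\tau E\le-cN_2-L^2e^{-\tau}$. The second bound uses $\sigma_jR\ge0$, and $\langle b_z,u_j\rangle>1$ outside $A_j$. Hence
$$E'\le-\tfrac12\|g\|^2+\tfrac12\|\zeta\|^2-cN_2-L^2e^{-\tau}\le-cH .$$
Since $E(0)\le C$ and $E\ge-L$, we obtain
$$\int_0^{\bar\tau}H\,d\tau\le C,\qquad f(\rho)+N_1+N_2\le C.\tag{4}$$
The claim follows from $\|\rho'\|^2\le CH$ and the coercivity of $f$.

**Part 2.** Write $-a=v+\sum_{z\in Z_{j+1}}\beta_zb_z$ with $v\in U$ and $\beta_z\ge0$. By (4) and part 1,
$$R=qe^{-\langle v,Q\rho\rangle}\prod_{z\in Z_{j+1}}(g_z/c_z)^{\beta_z}\le Cq .$$

**Part 3.** By Lemma 2, there is $v\in\operatorname{range}P_{j+1}$ with $\langle v,b_z\rangle\ge1$ on $Z_{j+1}$, and also with $\langle v,a\rangle\ge1$ if $q>0$. As $v\perp U$, we have $\langle v,g\rangle\ge N_1+R-CN_2$. By (4), $N_2\le C\sqrt{N_2}$. Therefore
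$$N_1+N_2+R\le C\sqrt H .$$
Convexity, part 1, and (3) give
$$f(\rho)\le\|\nabla f(\rho)\|\,\|Q\rho-\bar\rho\|\le C(\|g\|+N_1+N_2+R)\le C\sqrt H .$$
Thus $E^2+R^2\le CH$. Also $|R'|=R\,|\langle a,\rho'\rangle|\le CH$.

Lemma 3 now provides $\tau_1$ with the two stated properties, and with $E,R\le C/(1+\tau)$ on $[0,\tau_1]$. On that interval $f(\rho)+N_1\le C/(1+\tau)$, so strong convexity gives
$$\|Q\rho-\bar\rho\|\le C(1+\tau)^{-1/2}.$$
Set $\tilde x=P_{j+1}\rho$, $\tilde c_z=c_ze^{-\langle b_z,\bar\rho\rangle}$, and $\tilde q=qe^{\langle a,\bar\rho\rangle}$. For $z\in Z_{j+1}$, the numbers $g_z$ and $R$ equal $\tilde c_ze^{-\langle b_z,\tilde x\rangle}$ and $\tilde qe^{\langle a,\tilde x\rangle}$ up to factors $\exp(O((1+\tau)^{-1/2}))$. They are $O(1/(1+\tau))$, so the differences are $O((1+\tau)^{-3/2})$.

Finally, part 1 and Cauchy–Schwarz give $\|\rho(\tau)\|\le L+C\sqrt\tau$, whence $N_2\le Ce^{-c\tau}$. Applying $P_{j+1}$ to (3) removes $u_j$ and the terms in $S_j$, and shows that $\tilde x$ is a $(j+1,C)$-path. ∎

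**Proposition 2.** *Consider a $(j,L)$-path with parameter $q$. Let $I(t)=\int_0^tw$, and let $j^*\ge j$ be the first index with $\sigma_{j^*}\ne0$.*

- *(a) $\|x(t)-\gamma_j(t)\|\le C+\|a\|I(t)$ for all $t\le T$.*
- *(b) $(1+T)w(T)\le Cq\,(1+F_j(T))$.*
- *(c) If one of the stages $j+1,\dots,j^*$ is blocked, then $(1+T)w(T)\le Cq$. Otherwise $qF_j(T)\le C$.*

*Proof.* We first show that (a) implies (b). By (a),
$$w(t)\asymp qF_j'(t)\quad\text{and}\quad I(t)\asymp qF_j(t)\qquad\text{whenever }I(t)\le1.\tag{5}$$
If $I(T)\le1$, then (b) follows from (5) and Lemma 4. Otherwise, (5) at the time when $I=1$ gives $qF_j(T)\ge c$, and (b) follows from $(1+T)w(T)\le L$.

We prove (a) and (c) by downward induction on $j$.

**Base case: $Z_j=\emptyset$.** Here $\gamma_j=0$, $F_j(T)=T$, and $j^*=j$. Integrating the equation in Definition 2 gives $\|x(t)-I(t)a\|\le3L$, which proves (a). It also gives $\langle a,x\rangle\ge-C$. So $cq\le w(T)\le L/(1+T)$, which proves (c).

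**Inductive step for (a).** Let $\hat x$ be the negative gradient flow of the nonnegative convex function $v\mapsto\sum_{z\in Z_j}c_ze^{-\langle b_z,v\rangle}$, started at $x(0)$. Monotonicity of the gradient gives
$$\tfrac d{dt}\|x-\hat x\|\le\|a\|w+L(1+t)^{-3/2},$$
so $\|x-\hat x\|\le\|a\|I+2L$.

The curve $\hat x$ is a $(j,L)$-path with parameter $0$. For it $R=0$, so Lemma 1(3) holds with $\tau_1=\bar\tau$. Lemma 1(1), the induction hypothesis, and (2) then give
$$\hat x(t)=\tau u_j+\gamma_{j+1}(\tau)+O(1)=\gamma_j(t)+O(1).$$

**Inductive step for (c).** We may assume $q>0$. There are three cases.

*Suppose $\sigma_j<0$.* Then $F_j$ is bounded by Lemma 4, and $q\le C$.

*Suppose $\sigma_j>0$.* If $I(T)\le1$, the claim follows from (5). Otherwise choose $t_0$ with $I(t_0)=1$, and let $\tau_0=\ln(1+t_0)$. By (5) and Lemma 4,
$$qF_j(t_0)\asymp1,\qquad R(\tau_0)\ge cq(1+t_0)F_j'(t_0)\ge c .$$
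Put $\Delta=\bar\tau-\tau_0$. Lemma 1(1) and Cauchy–Schwarz yield
$$\ln L\ge\ln R(\bar\tau)=\ln R(\tau_0)+\sigma_j\Delta+\langle a,\rho(\bar\tau)-\rho(\tau_0)\rangle\ge-C+\sigma_j\Delta-C\sqrt\Delta .$$
Hence $\Delta\le C$, that is, $1+T\le C(1+t_0)$. Lemma 4 gives $qF_j(T)\le C$.

*Suppose $\sigma_j=0$.* If stage $j+1$ is blocked, use Lemma 1(2). Otherwise apply the induction hypothesis to the path from Lemma 1(3).

- If none of the stages $j+2,\dots,j^*$ is blocked, then $qF_{j+1}(\tau_1)\le C$. By (2) and Lemma 4, $qF_j(T)=qF_{j+1}(\bar\tau)\le C$.
- If one of them is blocked, then $(1+\tau_1)R(\tau_1)\le Cq$. When $\tau_1=\bar\tau$, this gives $R(\bar\tau)\le Cq$. When $\tau_1<\bar\tau$, it gives $1\le Cq$, and again $R(\bar\tau)\le L\le Cq$. ∎

#### B.2.1 Proof of Case I

Write $V=V_G$, $r_y=r_G(y)$, and $\pi_y=\pi_{\theta_t}(y)$, with $\pi_\star$ and $\pi_{\rm med}$ for the two distinguished outputs. Assume $p\le\mu/4$. Since advantages have mean zero,
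$$\nabla V=\pi_\star(r_\star-V)\,a+\sum_{z\in\mathcal Y_{\rm bad}}\pi_z(V-r_z)\,b_z.\tag{6}$$
By Lemma 5, $V$ is nondecreasing along the trajectory. Hence $V-r_z\ge\mu$ at all times, and $r_\star-V\ge\epsilon$ up to time $t_\star$. We will also use
$$V\ge r_\star-\epsilon\quad\Longrightarrow\quad\pi_\star\ge1-\frac{\epsilon}{r_\star-r_{\rm med}}>0.\tag{7}$$
In particular $t_\star>0$ for small $p$.

Let $U_0=\operatorname{span}\{b_z:z\in S_0\}$, and let $Q_0$ be the projection onto it. By Lemma 2,
$$\sum_{z\in S_0}\alpha_zb_z=0\quad\text{with all }\alpha_z>0.\tag{8}$$

**Step 1: a blocked first stage.** By (8), $U_0$ is contained in the cone of the $b_z$. So if stage $1$ is blocked, then $-a=\sum_z\beta_zb_z$ with all $\beta_z\ge0$.

As long as $\pi_\star\le\mu/4$, the inequality $V\le r_{\rm bad}+2\pi_\star+2\pi_{\rm med}$ gives $\pi_{\rm med}\ge\mu/4$. Then $e^{-\langle b_z,\theta_t\rangle}\le C$ for every $z$, so $e^{\langle a,\theta_t\rangle}\le C$ and $\pi_\star\le Cp$. For small $p$, continuity makes this bound permanent, and (7) gives $t_\star=\infty$.

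From now on, suppose that stage $1$ is not blocked.

**Step 2: the nonseparable outputs.** Define
$$o_z(\theta)=\frac{\pi_0(z)}{\pi_0(y_{\rm med})}e^{-\langle b_z,\theta\rangle},\qquad\Gamma=1+\sum_{z\in S_0}o_z,\qquad W=\frac{r_{\rm med}+\sum_{z\in S_0}r_zo_z}{\Gamma}.$$
The function $W$ is the expected reward conditioned on $\{y_{\rm med}\}\cup S_0$, and it depends only on $Q_0\theta$. If $S_0=\emptyset$, it is the constant $r_{\rm med}$.

Let $\mathcal K=\{\theta\in U_0:W(\theta)\ge r_{\rm bad}+\mu/2\}$. This set contains $0$, because $V(0)\le\max\{W(0),r_{\rm bad}\}+2p$. On $\mathcal K$ we have $\Gamma\le4/\mu$, because $W\le r_{\rm bad}+2/\Gamma$. So each $\langle b_z,\theta\rangle$ with $z\in S_0$ is bounded below on $\mathcal K$, and by (8) also bounded above. Hence $\mathcal K$ is compact and lies in a ball of radius $C$.

Let $\bar\theta\in\mathcal K$ maximize $W$, and put $\bar V=W(\bar\theta)\in[r_{\rm bad}+\mu/2,\,r_{\rm med}]$. We claim that
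$$c\|\theta-\bar\theta\|^2\le\bar V-W(\theta)\le C\|\nabla W(\theta)\|\qquad(\theta\in\mathcal K).\tag{9}$$
For $v\ge r_{\rm bad}+\mu/2$, consider
$$\psi_v=\Gamma\,(v-W)=v-r_{\rm med}+\sum_{z\in S_0}(v-r_z)o_z .$$
This function is uniformly strongly convex on bounded subsets of $U_0$. The left inequality in (9) follows because $\psi_{\bar V}\ge0$ vanishes at $\bar\theta$ and $\Gamma\le C$ on $\mathcal K$. For the right inequality take $v=W(\theta)$. Then $\psi_v(\theta)=0$ and $\nabla\psi_v(\theta)=-\Gamma(\theta)\nabla W(\theta)$, so convexity gives $\bar V-v\le-\psi_v(\bar\theta)\le C\|\nabla W(\theta)\|$.

**Step 3: an energy estimate.** Fix a finite $T\le t_\star$, and let $\delta=\pi_\star+\sum_{z\in Z_1}\pi_z$. By Lemma 2, some vector orthogonal to $U_0$ has inner product at least $1$ with $a$ and with each $b_z$, $z\in Z_1$. Pairing it with (6) gives
$$\delta\le C\|\nabla V\|\qquad\text{on }[0,T].$$
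From $V-W=\sum_{y\in Z_1\cup\{y_\star\}}\pi_y(r_y-W)$ and the gradient bounds in Lemma 5, we get $|V-W|\le2\delta$ and $\|\nabla V-\nabla W\|\le C\delta$.

If $\delta\le\mu/4$, then $Q_0\theta_t\in\mathcal K$, and (9) yields $|\bar V-V|\le C\|\nabla V\|$. If $\delta>\mu/4$, the same bound holds because $\|\nabla V\|\ge c$. Lemma 5 also gives
$$\dot V\ge\tfrac12\|\nabla V\|^2,\qquad|\dot\pi_\star|\le3B\pi_\star\|\nabla V\|\le C\|\nabla V\|^2 .$$
Apply Lemma 3 with $E=\bar V-V$, $R=\pi_\star$, and $H=\|\nabla V\|^2$. We obtain $T_1\le T$ such that $\bar V-V$ and $\pi_\star$ are at most $C/(1+t)$ on $[0,T_1]$, and
$$1+T\le C(1+T_1),\qquad T_1=T\ \text{ or }\ (1+T_1)\pi_\star(T_1)\ge1.\tag{10}$$

**Step 4: the trajectory is a path.** Expanding $V$ gives
$$\bar V-V+2\pi_\star\ge(1-\delta)(\bar V-W)+\frac\mu2\sum_{z\in Z_1}\pi_z\ge0 .$$
So on $[0,T_1]$, both $\delta$ and $|\bar V-V|$ are at most $C/(1+t)$. Once $t$ exceeds a constant, we have $\delta\le\mu/4$, and this display together with (9) gives $\|Q_0\theta_t-\bar\theta\|\le C(1+t)^{-1/2}$. Set
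$$x(t)=P_1\theta_t,\qquad c_z=\frac{(\bar V-r_z)\,o_z(\bar\theta)}{\Gamma(\bar\theta)},\qquad q=\frac{(r_\star-\bar V)\,e^{\langle a,\bar\theta\rangle}}{\pi_0(y_{\rm med})\,\Gamma(\bar\theta)}\,p .$$
Then $c_z\asymp1$ and $q\asymp p$. Since $\pi_{\rm med}=(1-\delta)/\Gamma(Q_0\theta_t)$, we have for $z\in Z_1$
$$\pi_z(V-r_z)=c_ze^{-\langle b_z,x\rangle+O((1+t)^{-1/2})},\qquad\pi_\star(r_\star-V)=qe^{\langle a,x\rangle+O((1+t)^{-1/2})}.$$
These estimates also hold during the initial interval of constant length, since $\|\theta_t\|\le2Bt$.

All these terms are $O(1/(1+t))$. By (6), $P_1\nabla V(\theta_t)$ is therefore within $O((1+t)^{-3/2})$ of the vector field in Definition 2. When $h>0$, we have $\|x(t)-x([t])\|\le C/(1+t)$, so evaluating that field at $[t]$ instead of $t$ adds an error $O((1+t)^{-2})$.

Thus $x$ is a $(1,C)$-path on $[0,T_1]$, with $q\asymp p$ and $w\asymp\pi_\star$.

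**Step 5: conclusion.** Suppose $t_\star<\infty$, and take $T=t_\star$. By (7) and (10), $(1+T_1)w(T_1)\ge c$. Proposition 2(b) gives $c\le Cp(1+F(t_\star))$, so $F(t_\star)\ge c/p$ for small $p$.

By (2), $F=F_{k+1}\circ\ell_k$. If $\sigma<0$, then $F$ is bounded by Lemma 4, which is a contradiction for small $p$. If one of the stages $2,\dots,k+1$ is blocked, Proposition 2(c) gives $c\le Cp$, again a contradiction. Hence $t_\star=\infty$ for trapping features.

For non-trapping features, Proposition 2(c), (10), and Lemma 4 give $F(T)\le C/p$ for every finite $T\le t_\star$. Since $F$ is now unbounded, $t_\star$ is finite, and $F(t_\star)\asymp1/p$.

Finally, let $v=\ell_k(t_\star)$, which tends to infinity as $p\to0$. Lemma 4 gives
$$1/p\asymp F_{k+1}(v)\asymp(1+v)F_{k+1}'(v)\asymp v^\sigma\Lambda(v).$$
It follows that $\ln v\asymp\ln(1/p)$, so $\Lambda(v)\asymp\Lambda(1/p)$, and $v\asymp(p\Lambda(1/p))^{-1/\sigma}$. ∎

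#### B.2.2 Proof of Case II

Here $V_P$ is an increasing affine function of $\pi_\star$. Moreover,
$$\nabla\pi_\star=\pi_\star(1-\pi_\star)\big(\phi(y_\star)-\tilde\phi\big),$$
where $\tilde\phi$ is a convex combination of the other features. By Assumption 1, $c\le\|\phi(y_\star)-\tilde\phi\|\le2B$. Before time $t_\star^{\rm P}$ we have $2(1-\pi_\star)\ge r_\star-V_G>\epsilon$.

Lemma 5 therefore gives $\dot\pi_\star\asymp\pi_\star^2$, and so $1/p-1/\pi_\star(t)\asymp t$ for all finite $t\le t_\star^{\rm P}$. The upper bound follows at once. The lower bound follows from (7). ∎

### B.3 Proofs of Corollaries 1 and 2

*Corollary 1.* If $\lambda\ge0$, then $\sigma_1\ge1$ and $k=0$. A representation $-P_1a=\sum_{z\in Z_1}\beta_zP_1b_z$ with $\beta_z\ge0$ would give $\sum_z\beta_z\le-\langle a,u_1\rangle\le0$, contradicting $P_1a\ne0$. So trapping features have $\lambda<0$, and for them the claim is immediate.

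For the other features, Theorem 2 gives $t_\star\to\infty$ and $t_\star^{\rm P}\asymp F(t_\star)$. Now $F'(t)$, and hence $F(t)/t$, tends to $0$, $1$, or $\infty$ according as $\lambda$ is negative, zero, or positive. ∎

*Corollary 2.* The vectors $a$ and $(b_z)$ are linearly independent, so $S_0=\emptyset$ and no stage is blocked. The vector
$$u=\frac1{1+\kappa\|\phi(y_{\rm med})\|^2}\sum_{z\in\mathcal Y_{\rm bad}}\frac{b_z}{\|\phi(z)\|^2}$$
has positive coefficients and satisfies $\langle b_z,u\rangle=1$ for all $z$. By the KKT conditions, $u=u_1$ and $Z_2=\emptyset$. Since $\langle a,b_z\rangle=s-\|\phi(y_{\rm med})\|^2$, we get
$$\sigma_1=\frac{1+\kappa s}{1+\kappa\|\phi(y_{\rm med})\|^2},\qquad\sigma_j=1\quad(j\ge2).$$
Theorem 2 gives the three cases. ∎

### B.4 Proof of Proposition 1

For part 2, recall that $\sigma_j=1$ for $j>|\mathcal Y|-2$. If the depth equals $|\mathcal Y|-2$, then $\sigma=1$ and $\Lambda=1$, and Theorem 2 gives the claim. If the depth is smaller, Theorem 2 gives $\ell_{|\mathcal Y|-2}(t_\star)=O(\ln(1/p))$.

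Parts 1 and 3 come from one construction. Split $\mathcal Y_{\rm bad}$ into blocks $1,\dots,k$ of size $n$, and regard $\{y_\star\}$ as block $k+1$, with $b_{y_\star}=-a$. Take orthonormal vectors $(e_y)_{y\in\mathcal Y}$ and numbers $\beta_j>0$. Set $\phi(y_{\rm med})=e_{y_{\rm med}}$ and $\nu_0=0$. Recursively define
$$\phi(y)=\nu_{j-1}+\beta_je_y\quad(y\text{ in block }j),\qquad\nu_j=\text{the mean of }\phi\text{ over block }j .$$
These features are linearly independent, so $S_0=\emptyset$ and no stage is blocked.

Let $d_1=e_{y_{\rm med}}-\nu_1$, and $d_j=\nu_{j-1}-\nu_j$ for $j\ge2$. We show by induction on $j\le k$ that $Z_j$ is the union of blocks $j,\dots,k$, and that
$$P_jb_y=d_j-(\phi(y)-\nu_j)\qquad\text{for }y\text{ in blocks }j,\dots,k+1 .$$
This holds for $j=1$. Assume it for $j$. For $y$ in block $j$, the vectors $\phi(y)-\nu_j$ are orthogonal to $d_j$ and have mean zero. For $y$ in a later block, $\phi(y)-\nu_j$ involves only basis vectors from later blocks. It is therefore orthogonal to $d_j$, and to every $P_jb_z$ with $z$ in block $j$.

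Hence $d_j/\|d_j\|^2$ has inner product $1$ with all the vectors $P_jb_y$ above, and it is a positive combination of those from block $j$. So it equals $u_j$. By linear independence, $S_j$ is block $j$. For later $y$ we get $P_{j+1}b_y=\nu_j-\phi(y)$, which completes the induction.

Taking $y=y_\star$ shows that $\sigma_1=\dots=\sigma_k=0$. Since $Z_{k+1}=\emptyset$, all later $\sigma_j$ equal $1$. Theorem 2 gives $\ell_k(t_\star)\asymp1/p$.

Part 1 is the case $n=1$ and $\beta_j=1$. For part 3 take $\beta_j^2=(1-1/n)^{j-1}$. Then $\|\nu_j\|^2=1-(1-1/n)^j\le j/n$ for $j\le k$, and every feature has unit norm. Two distinct features in block $j$ have inner product $\|\nu_{j-1}\|^2$. A feature in block $j$ and one in a later block have inner product $\|\nu_j\|^2$. ∎

### B.5 Auxiliary Lemmas

**Lemma 2.** *Let $S$ be the core of $u$ in a finite family $(v_z)_{z\in A}$, and let $P$ project onto $\{v_z:z\in S\}^\perp$. Then $u=\sum_{z\in S}\alpha_zv_z$ with all $\alpha_z>0$. Some $v\in\operatorname{range}P$ satisfies $\langle v,v_z\rangle\ge1$ for all $z\in A\setminus S$. If $-Pa$ is outside the cone of $(Pv_z)_{z\in A\setminus S}$, one can also require $\langle v,a\rangle\ge1$.*

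*Proof.* Averaging one representation for each $z\in S$ gives the $\alpha_z$.

Suppose a convex combination $\sum_{z\notin S}\lambda_zv_z$ equals $\sum_{z\in S}\beta_zv_z$ for some real $\beta_z$. For small $\eta>0$,
$$u=\sum_{z\in S}(\alpha_z-\eta\beta_z)v_z+\eta\sum_{z\notin S}\lambda_zv_z$$
is then a nonnegative representation that uses an index outside $S$, a contradiction. So $0$ is outside the convex hull of $(Pv_z)_{z\notin S}$. Under the last hypothesis, this remains true after adding $Pa$ to the family. The separating hyperplane theorem gives $v$. ∎

**Lemma 3.** *Let $M\ge1$. Let $E$ and $R$ be Lipschitz on $[0,T]$, with $R\ge0$ and $|E(0)|+R(0)\le M$. Suppose some function $H\ge0$ satisfies*
$$E'\le-H/M,\qquad|R'|\le MH,\qquad E^2+R^2\le MH .$$
*Then there is $T_1\le T$ with the following properties, where $C$ depends only on $M$. On $[0,T_1]$ we have $E,R\le C/(1+t)$. Also $1+T\le C(1+T_1)$. Finally, either $T_1=T$ or $(1+T_1)R(T_1)\ge1$.*

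*Proof.* Let $\eta=1/(2M^2)$ and $\Phi=E+\eta R$. Then $\Phi'\le-H/(2M)\le-\Phi^2/(4M^2)$, so $\Phi\le4M^2/(1+t)$.

Let $T_1$ be the first time at which $(1+t)R\ge(4M^2+1)/\eta$, or let $T_1=T$ if there is no such time. The first and third properties follow.

If $T_1<T$, then $E(T_1)=\Phi(T_1)-\eta R(T_1)\le-1/(1+T_1)$. Since $E'\le-E^2/M^2$, the positive function $-1/E$ decreases at rate at least $1/M^2$ after $T_1$. Its value at $T_1$ is at most $1+T_1$, so $T-T_1\le M^2(1+T_1)$. ∎

**Lemma 4.** *For every $j$:*

- *$(1+t)F_j'(t)\le C(1+F_j(t))$.*
- *If $1+T\le M(1+t)$, then $F_j(T)\le C_M(1+F_j(t))$.*
- *If $\sigma_j<0$, then $F_j$ is bounded.*
- *If $\sigma_j>0$, then $F_j$ is unbounded and $F_j(t)\le C(1+t)F_j'(t)$.*

*Proof.* For $i\ge1$ we have $0\le\ell_i'(t)\le1/(1+t)$, so $|(\ln F_j')'|\le C/(1+t)$. Thus $F_j'$ changes by a bounded factor when $1+t$ does. For $t\ge1$, integrating over $[t/2,t]$ and over $[t,T]$ gives the first two claims. For $t\le1$ they are immediate.

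The same estimate gives $(1+v)^{-C}\le F_{j+1}'(v)\le(1+v)^C$, and $F_{j+1}'(v)\le(1+\tau-v)^CF_{j+1}'(\tau)$ for $v\le\tau$. Substituting these bounds into (2), and using $e^{\sigma_j\tau}F_{j+1}'(\tau)=(1+t)F_j'(t)$, proves the last two claims. ∎

**Lemma 5.** *Let $V$ be the expectation of a reward with values in $[-1,1]$. Then $\|\nabla V\|\le2B$ and $\|\nabla\pi_\theta(y)\|\le2B\pi_\theta(y)$. Along (1),*
$$\|\dot\theta_t\|\le\tfrac32\|\nabla V(\theta_t)\|,\qquad\tfrac12\|\nabla V(\theta_t)\|^2\le\tfrac d{dt}V(\theta_t)\le\tfrac32\|\nabla V(\theta_t)\|^2 .$$

*Proof.* With $\bar\phi=\mathbb E_{\pi_\theta}\phi$, differentiation gives
$$\nabla\pi_\theta(y)=\pi_\theta(y)(\phi(y)-\bar\phi),\qquad\nabla V=\mathbb E[(r-V)\phi],\qquad\nabla^2V=\mathbb E[(r-V)(\phi-\bar\phi)(\phi-\bar\phi)^\top].$$
This proves the first two bounds, and also $\|\nabla^2V\|\le2B^2$. Hence
$$\|\dot\theta_t-\nabla V(\theta_t)\|\le2B^2h\|\dot\theta_t\|\le\tfrac13\|\dot\theta_t\| .$$
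It follows that $\|\dot\theta_t\|\le\frac32\|\nabla V(\theta_t)\|$ and $\|\dot\theta_t-\nabla V(\theta_t)\|\le\frac12\|\nabla V(\theta_t)\|$. The chain rule completes the proof. ∎
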